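# The exact confidence of least squares learning with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression attains the minimax rate when the noise has only $q>2$ moments, but the known guarantees fail with polynomially small probability. We determine how far this probability can be reduced by any procedure that sees the data through the normal equations of $K$ blocks. This class contains arbitrary penalties, spectral filters, $K$-fold cross-validation and medians of least squares estimates. For every fixed $K$, we find the minimax failure probability up to constant factors, from the minimax rate up to constant accuracy. For $K=1$, the Fuk–Nagaev term in the bound of Mollenhauer, Mücke, Meunier and Gretton cannot be improved by any such procedure. For $K\ge2$, the optimum is polynomially smaller than the usual guarantee for medians and depends on the parity of $K$. It is attained by a tournament among $K$ ridge estimates.

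**Keywords.** Kernel ridge regression • heavy-tailed noise • minimax lower bounds • confidence boosting

**2020 Mathematics Subject Classification.** 62G08 • 62G35 • 62C20

## 1 Introduction

Let $Y=f_\star(X)+\varepsilon$ with $\mathbb E[\varepsilon|X]=0$, where $X$ has law $\pi$ and $f_\star$ lies in a reproducing kernel Hilbert space $\mathcal H$ with feature map $\phi$. We observe $K$ blocks of $n$ independent copies $(X_{bi},Y_{bi})$ of $(X,Y)$. Up to an additive constant, the empirical square risk of $f\in\mathcal H$ on block $b$ is $\langle f,\widehat{\mathcal C}_bf\rangle-2\langle\widehat\Upsilon_b,f\rangle$, where

$$
\widehat{\mathcal C}_b=\frac1n\sum_{i=1}^n\phi(X_{bi})\otimes\phi(X_{bi}),\qquad
\widehat\Upsilon_b=\frac1n\sum_{i=1}^nY_{bi}\,\phi(X_{bi}). \tag{1.1}
$$

A method that compares empirical square risks therefore sees only the *normal equations* $\widehat{\mathcal C}_bf=\widehat\Upsilon_b$. We ask how small such a method can make the probability that its error exceeds $r$, when $\varepsilon$ has finitely many moments.

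**Prior work: Fuk–Nagaev bounds.** Mollenhauer, Mücke, Meunier and Gretton [1] showed that ridge regression keeps the optimal light-tailed rates of [2] under a conditional moment of integer order $q\ge3$. At confidence $1-\delta$, their error bound [1, Proposition 4.3] contains the additional term

$$
\left(\frac{\mathcal N(\alpha)}{\delta\,n^{q-1}\alpha^{(q-2)/2}}\right)^{1/q}, \tag{1.2}
$$

where $\alpha$ is the regularization parameter and $\mathcal N(\alpha)$ is the effective dimension. Mollenhauer and Fiedler [3] extended the underlying inequality to real $q>2$. Wang [4] extended the risk bounds to random features and misspecified targets. The minimax lower bounds used in [1, 4] come from light-tailed noise. They leave open whether another penalty, filter or parameter choice rule could remove (1.2).

**Overview of contributions.** Let $N$ be the order of the effective dimension at accuracy $r$, and write $N\rho$ for the value of $\delta$ at which (1.2) equals $r$. Theorem 3.1 shows that the minimax failure probability is of order

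$$
(N\rho)^K+N^{\chi_K}\rho^{\lceil K/2\rceil},
$$

where $\chi_K=1$ for odd $K$, and $\chi_K\in[0,1)$ is explicit for even $K$. No logarithmic factors are lost.

The lower bound holds for one fixed kernel and one known marginal, with symmetric noise independent of $X$. The upper bound holds for every kernel and distribution satisfying the assumptions, and its procedure does not know the marginal.

**Implications and limitations.**

(i) With one block, (1.2) is the price of reducing the data to (1.1). No choice of regularization avoids it.

(ii) The majority argument behind the median trick [5, 6, 7] gives failure probability $(N\rho)^{\lceil K/2\rceil}$. At the minimax rate, this is polynomially suboptimal for every $K\ge2$. Two blocks already help, although two estimates cannot outvote each other.

(iii) No fixed number of blocks gives a superpolynomially small failure probability.

Our constants depend on $K$, and we consider only well-specified targets up to the saturation level of ridge regression. The lower bound does not cover methods that use individual responses or $\sum_iY_{bi}^2$, such as Huber regression or generalized cross-validation. It is also necessarily a worst-case statement about the design. For a strictly positive definite kernel and an atomless marginal, (1.1) determines the whole sample.

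**Other related work.** Polynomial lower deviations are known for particular estimators, including the empirical mean [8] and ordinary least squares [9]. Nonparametric least squares under heavy tails is studied in [10, 11], and general tools for high-confidence lower bounds are developed in [12]. Median-of-means tournaments [13] achieve exponential confidence with a number of blocks that grows with the complexity of the problem.

We take pairwise majority voting from [13] and the final selection criterion from Birgé [14]. To our knowledge, the lower bounds below, the tie-breaking rule for even $K$ and the resulting exponents are new.

**Structure of this paper.** Section 2 fixes the setting and Section 3 states the main theorem. Sections 4 and 5 present its lower and upper halves. Appendix A contains the proofs, and Appendix B the concentration bounds they use.

## 2 Preliminaries

Fix $K\ge1$, a real $q>2$, $\nu\in[1/2,1]$, $p\in(0,1)$ and $\kappa,D,R,Q>0$. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on these parameters. We write $s:=2\nu+p$ and $m:=\lfloor K/2\rfloor$.

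### 2.1 Reproducing kernel Hilbert space

The space $\mathcal H$ is separable, $\phi$ is measurable, and $\|\phi(X)\|\le\kappa$ almost surely. Norms without a subscript are Hilbert space norms or operator norms. The covariance operator $\mathcal C_\pi=\mathbb E[\phi(X)\otimes\phi(X)]$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and satisfies $\|f\|_{L^2(\pi)}=\|\mathcal C_\pi^{1/2}f\|$. The effective dimension is $\mathcal N(\alpha)=\operatorname{tr}(\mathcal C_\pi(\mathcal C_\pi+\alpha)^{-1})$.

### 2.2 Distributional assumptions

We use the moment, source and eigenvalue conditions

$$
\mathbb E[\varepsilon|X]=0,\qquad \mathbb E[|\varepsilon|^q|X]\le Q\quad\text{almost surely}, \tag{MOM}
$$

$$
f_\star=\mathcal C_\pi^{\nu-1/2}g\quad\text{for some } g\in\mathcal H\text{ with }\|g\|\le R, \tag{SRC}
$$

$$
\mu_i\le Di^{-1/p}\quad\text{for all } i. \tag{EVD}
$$

These are the assumptions of [1], with the source condition written in $\mathcal H$. A separate variance bound would affect only the constants. Comparing the sum with an integral, (EVD) gives $\mathcal N(\alpha)\lesssim\alpha^{-p}$.

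### 2.3 Least squares procedures

**Definition 2.1.** A *$K$-block least squares procedure* is an estimator $\widehat f$ that is a measurable, possibly randomized, function of $(\widehat{\mathcal C}_b,\widehat\Upsilon_b)_{b\le K}$. The *minimax failure probability* is

$$
\delta_K(n,r):=\sup_{\text{kernels}}\ \inf_{\widehat f}\ \sup_{\mathbb P}\ \mathbb P\big[\|\widehat f-f_\star\|_{L^2(\pi)}>r\big].
$$

The infimum is over these procedures, and the inner supremum is over the distributions satisfying the assumptions above.

For $K=1$, the definition includes least squares with any fixed penalty or constraint on $\mathcal H$, convex or not. It also includes all spectral filters, conjugate gradients, and their tuning by Lepskii's principle. Larger $K$ adds hold-out validation, $K$-fold cross-validation, and every way of combining blockwise estimates of these kinds.

## 3 Minimax failure probability and optimal confidence

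Let $r_n:=n^{-\nu/s}$ be the classical minimax rate [2]. For a target accuracy $r$, set

$$
\alpha:=r^{1/\nu},\qquad N:=\alpha^{-p},\qquad \rho(\beta):=n^{1-q}r^{-q}\beta^{1-q/2},\qquad \rho:=\rho(\alpha).
$$

Define

$$
\Psi_K(n,r):=(N\rho)^K+N^{\chi_K}\rho^{\lceil K/2\rceil},\qquad
\chi_K:=\begin{cases}1,&K\text{ odd},\\[1mm] \dfrac{\big(2\nu-K(q-2)/4\big)_+}{2\nu+p},&K\text{ even}.\end{cases}
$$

**Theorem 3.1 (Minimax failure probability).** There are constants $c,C>0$ such that, whenever $Cr_n\le r\le c$,

$$
c\,\Psi_K(n,r)\le\delta_K(n,r)\le C\,\Psi_K(n,r).
$$

**Confidence regimes.** Informally, $\rho$ is the worst-case probability that an outlier moves a ridge estimate by $r$ in a prescribed direction. The probability that this happens in some direction is $N\rho$.

The first term of $\Psi_K$ corresponds to *scattered* outliers: every block is hit, in unrelated directions. The second corresponds to *aligned* outliers: half of the blocks are hit in the same direction. For even $K$, aligned outliers produce a tie, and the source condition resolves this tie in all but about $N^{\chi_K}$ directions.

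**Corollary 3.2 (Optimal confidence at the minimax rate).** Put

$$
\gamma:=\frac{(q-2)(\nu+p-1/2)}{2\nu+p},\qquad
\gamma_K:=\min\left\{K\gamma,\ \lceil K/2\rceil\gamma+\frac{(\lceil K/2\rceil-\chi_K)\,p}{2\nu+p}\right\}.
$$

Error $O(r_n)$ is attainable by a $K$-block least squares procedure, uniformly with confidence $1-\delta_n$, if and only if $\liminf_n n^{\gamma_K}\delta_n>0$.

The median trick guarantees the exponent $\lceil K/2\rceil\gamma$, which is strictly smaller than $\gamma_K$ for all $K\ge2$. For $\nu=p=1/2$, the values are as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $q=3$, median trick | 1/3 | 1/3 | 2/3 | 2/3 | 1 |
| $q=3$, optimal $\gamma_K$ | 1/3 | 5/9 | 1 | 4/3 | 5/3 |
| $q=4$, median trick | 2/3 | 2/3 | 4/3 | 4/3 | 2 |
| $q=4$, optimal $\gamma_K$ | 2/3 | 1 | 5/3 | 2 | 8/3 |

**Remark 3.3 (Sharpness of the Fuk–Nagaev term).** For $K=1$, inverting $\Psi_1=2N\rho$ shows that the best accuracy at confidence $1-\delta$, when it lies in the range of Theorem 3.1, is of order

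$$
(\delta n^{q-1})^{-2\nu/(2q\nu+q-2+2p)}.
$$

The same expression results from balancing (1.2), with $\mathcal N(\alpha)\asymp\alpha^{-p}$, against the bias $\alpha^\nu$.

## 4 Lower bounds

**The design.** For $d\in\{2,4,8,\dots\}$, let $V_d$ and $W_d$ be copies of $\mathbb R^d$, and let $\mathcal H=\bigoplus_d(V_d\oplus W_d)$. The input space is the disjoint union of the standard bases of the $V_d$ and the closed unit balls of the $W_d$. We use the linear kernel, so $\phi(x)=x$.

Put $\lambda_d=c_0d^{-1/p}$, with $c_0$ chosen so that $2\sum_dd\lambda_d=1$. For each $d$:

- with probability $d\lambda_d$, the input is a uniformly chosen basis vector of $V_d$;
- with probability $d\lambda_d$, the input is $G\,\mathbf 1_{\{\|G\|\le1\}}\in W_d$, where $G$ is centered Gaussian with covariance $\mathrm{Id}/(4d)$.

Then $\mathcal C_\pi$ acts as $\lambda_d$ on $V_d$ and as a scalar $\lambda_d'\asymp\lambda_d$ on $W_d$. Hence $\mu_i\asymp i^{-1/p}$. Multiplying the kernel by a small constant meets any prescribed $\kappa$ and $D$. This only rescales $R$ and the statistics (1.1), so we omit the constant.

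Both propositions refer to this design, which the procedure may know.

**Proposition 4.1 (Aligned outliers).** There is $c>0$ with the following property. For $r_n\le r\le c$ and every $K$-block least squares procedure, there are a target satisfying (SRC) and a symmetric noise variable, independent of $X$ and satisfying (MOM), such that

$$
\mathbb P\big[\|\widehat f-f_\star\|_{L^2(\pi)}>r\big]\ge c\,N^{\chi_K}\rho^{\lceil K/2\rceil}.
$$

At an atom of $V_d$, the normal equations record only the number and the sum of the responses. A positive outlier in half of the blocks therefore looks like a bump in $f_\star$ together with a negative outlier in the other half.

**Proposition 4.2 (Scattered outliers).** The same statement holds with right-hand side $c\,(N\rho)^K$.

Here the covariance operator hides the input at which the outlier occurred. A single outlier then acts like noise spread over all directions of $W_d$, and a fixed number of blocks cannot average it out.

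## 5 An optimal tournament of ridge estimates

The procedure has $\alpha$ as its only parameter. Compute

$$
\widehat f_b=(\widehat{\mathcal C}_b+\alpha)^{-1}\widehat\Upsilon_b,\qquad
S=\frac1K\sum_{b=1}^K\widehat{\mathcal C}_b+\alpha,\qquad y_b=S^{1/2}\widehat f_b.
$$

For $j\ge0$, let $\beta_j=2^j\alpha$ and let $\Pi_j$ be the spectral projector of $S$ for $[\beta_j,\beta_{j+1})$. Write $P_j^+=\sum_{i\ge j}\Pi_i$ and $P_j^-=\sum_{i\le j}\Pi_i$.

**Matches.** For $a\ne b$, the *band* of the pair is the least $j$ with $\|P_j^-(y_b-y_a)\|^2\ge\frac12\|y_b-y_a\|^2$. By minimality,

$$
\|P_j^\pm(y_b-y_a)\|\ge\|y_b-y_a\|/\sqrt2\quad\text{for both signs}. \tag{5.1}
$$

The match between $a$ and $b$ is judged as follows.

- Each block $c\notin\{a,b\}$ votes for $b$ if $\|P_j^+(y_c-y_b)\|\le\|P_j^+(y_c-y_a)\|$.
- If $K$ is even, the zero function is an additional judge. It votes for $b$ if $\|P_j^-y_b\|\le\|P_j^-y_a\|$.

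Votes for $a$ are defined symmetrically, so a tie counts for both. We say that $b$ *challenges* $a$ if $b$ receives at least $m$ votes. There are $2m-1$ judges, so in each pair at least one member challenges the other.

**Selection.** Let $\Delta_a=\max\{\|y_b-y_a\|:b\text{ challenges }a\}$, with $\max\emptyset=0$. The output is $\widehat f=\widehat f_{\widehat a}$, where $\widehat a$ is the first minimizer of $\Delta_a$.

For $K=1$ this is ridge regression. For $K=2$ it keeps the estimate whose high-frequency part is smaller, with the cut-off placed at the median frequency of the difference.

**Proposition 5.1 (Tournament bound).** There is $C\ge1$ such that, under (MOM), (SRC) and (EVD), the tournament with $\alpha=r^{1/\nu}$ satisfies

$$
\mathbb P\big[\|\widehat f-f_\star\|_{L^2(\pi)}>Cr\big]\le C\,\Psi_K(n,r)\qquad\text{for all } r\in[r_n,1].
$$

In particular, the usual schedule $\alpha=n^{-1/(2\nu+p)}$ attains the exponent $\gamma_K$ for every $q>2$, without knowledge of $q$.

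# Appendices

## A Proofs

Throughout, $r\in[r_n,1]$, so that $n^{-1/s}\le\alpha\le1$. Put $\eta:=r^{p/s}$ and $\beta_\star:=r^{2/s}\in[\alpha,1]$. Since $\rho=(nr^2)^{-1}(nr\sqrt\alpha)^{2-q}$, there is a constant $\tau\in(0,\gamma]$ such that

$$
N\le nr^2,\qquad n^{1-q}\le\rho\le N\rho\le n^{-\gamma},\qquad \min\{nr^2,\ nr\sqrt\alpha,\ n\alpha\eta^2\}\ge n^\tau. \tag{A.1}
$$

The last bound uses $1+2\nu p/s<s$. We also have $\beta_\star^\nu\eta=r$, $\ r^{-2}\beta_\star^{2\nu}=\beta_\star^{-p}=N^{2\nu/s}$ and $\alpha/\beta_\star=N^{-1/s}$. Therefore

$$
\max\{\rho^m,\ \beta_\star^{-p}\rho(\beta_\star)^m\}=N^{\chi_K}\rho^m\qquad\text{if }K=2m. \tag{A.2}
$$

In the lower bounds, the condition $r_n\le r\le c$ makes $n$ and $1/r$ as large as we need. We bound the failure probability on average over a prior, so it suffices to treat deterministic procedures. The event $\{\|\widehat f-f_\star\|_{L^2(\pi)}>r\}$ is denoted by $\mathrm{Fail}$.

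### A.1 Proof of Proposition 4.1

**Targets.** Fix $d$, write $\lambda=\lambda_d$, and let $x_1,\dots,x_d$ be the basis of $V_d$. For $\omega\in\{0,1\}^d$, let

$$
f_\omega=t\sum_j\omega_jx_j,\qquad t=3r/\sqrt\lambda.
$$

Neighboring vertices of the cube give targets at $L^2(\pi)$-distance $3r$. Condition (SRC) holds if $9r^2\sum_j\omega_j\le R^2\lambda^{2\nu}$. We use two choices of $d$.

- **(a)** Take the largest $d$ with $9r^2\le R^2\lambda_d^{2\nu}$. Then $\lambda\asymp\alpha$, $d\asymp N$, and every $\omega$ with at most one nonzero entry is admissible.
- **(b)** Take the largest $d$ with $9dr^2\le R^2\lambda_d^{2\nu}$. Then $\lambda\asymp\beta_\star$, $d\asymp\beta_\star^{-p}$, and every $\omega$ is admissible.

In both cases $t\le R$. By (A.1), both $n\lambda$ and $M:=n\lambda t$ are large, and $d\rho(\lambda)\lesssim N\rho$ is small.

**Noise.** Let $\varepsilon=\sigma Z+MU$, where $Z$ is standard normal and $U$ is independent of $Z$, with $\mathbb P[U=1]=\mathbb P[U=-1]=\vartheta/2$ and $U=0$ otherwise. Take $\vartheta=c_1M^{-q}$. For small constants $\sigma,c_1>0$, condition (MOM) holds, and $n\lambda\vartheta\asymp\rho(\lambda)$.

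Let $n_{bj}$ and $T_{bj}$ be the number and the sum of the responses at $x_j$ in block $b$. The statistics (1.1) are determined by the inputs, the array $T$, and the responses at inputs outside $V_d$. Given the inputs, the latter responses are independent of the noise in $V_d$, and their law does not depend on $\omega$.

**One edge of the cube.** Let $\mathcal G_j$ be the event that $|n_{bj}-n\lambda|\le2\sqrt{Kn\lambda}$ for all $b$ and that at most $4Knd\lambda$ inputs lie in $V_d$. Chebyshev's and Markov's inequalities give $\mathbb P[\mathcal G_j]\ge1/2$. Define two events:

- $F_j^0$: in each of the first $K-m$ blocks, exactly one observation at $x_j$ has $U=1$, and all other observations in $V_d$ have $U=0$.
- $F_j^1$: in each of the last $m$ blocks, exactly one observation at $x_j$ has $U=-1$, and all other observations in $V_d$ have $U=0$.

Condition on inputs in $\mathcal G_j$. Then $n_{bj}\ge n\lambda/2$ and $(1-\vartheta)^{4Knd\lambda}\ge1/2$. The conditional probabilities of $F_j^0$ and $F_j^1$ are thus $\gtrsim\rho(\lambda)^{K-m}$ and $\gtrsim\rho(\lambda)^m$, respectively.

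Let $\omega,\omega'$ differ only in coordinate $j$, with $\omega_j=0$. Compare the law of $T$ under $\omega$ given $F_j^0$ with its law under $\omega'$ given $F_j^1$. Both are Gaussian with the same diagonal covariance. Their means differ only in column $j$, where the difference in every block is $n_{bj}t-M=(n_{bj}-n\lambda)t$. The squared Mahalanobis distance is therefore

$$
\sum_{b=1}^K\frac{(n_{bj}-n\lambda)^2t^2}{\sigma^2n_{bj}}\le\frac{8K^2R^2}{\sigma^2}.
$$

So the total variation distance is bounded away from one. No estimate is within $r$ of both targets, so the two conditional failure probabilities sum to at least a positive constant. Integrating over $\mathcal G_j$, we obtain for any prior $\Lambda$

$$
\Lambda(\omega)\,\mathbb P_\omega[\mathrm{Fail}\cap F_j^0]+\Lambda(\omega')\,\mathbb P_{\omega'}[\mathrm{Fail}\cap F_j^1]
\gtrsim\min\{\Lambda(\omega)\rho(\lambda)^{K-m},\ \Lambda(\omega')\rho(\lambda)^m\}. \tag{A.3}
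$$

**Summing over edges.** In each of the three graphs below, the events attached to different edges at the same vertex are disjoint, because they place outliers at different atoms. (For $K=1$, the event $F_j^1$ has no outlier, but it occurs only at leaves.) The Bayes failure probability is thus at least the sum of the left-hand sides of (A.3) over all edges.

For $K=2m+1$, use choice (a) and the star with mass $1/2$ at $0$ and mass $1/(2d)$ at each unit vector. This gives a lower bound of order

$$
\min\{d\rho(\lambda)^{m+1},\ \rho(\lambda)^m\}\asymp N\rho^{m+1}.
$$

For $K=2m$, choice (a) with the uniform prior on one edge at $0$ gives order $\rho^m$. Choice (b) with the uniform prior on the cube, which has $d2^{d-1}$ edges, gives order $d\rho(\lambda)^m\asymp\beta_\star^{-p}\rho(\beta_\star)^m$. The claim follows from (A.2). ∎

### A.2 Proof of Proposition 4.2

We use classical facts about Gaussian matrices, see [15]. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

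**Lemma A.1.** Let $G_1,\dots,G_{d+2}$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariance $\mathrm{Id}/(4d)$, and let $\Gamma=\sum_iG_i\otimes G_i$. Given $\Gamma$, the vector $G_1$ is uniform on $\Gamma^{1/2}\mathbb B$. Moreover, $\mathbb P[\det\Gamma<16^{-d}]\le(e/4)^d$.

*Proof.* The matrix with rows $G_i$ equals $O\Gamma^{1/2}$, where $O$ is independent of $\Gamma$ and consists of $d$ columns of a Haar orthogonal matrix of order $d+2$. The first row of $O$ is the projection onto $\mathbb R^d$ of a uniform point on the unit sphere of $\mathbb R^{d+2}$. This projection is uniform on $\mathbb B$.

Next, $(4d)^d\det\Gamma$ is a product of independent $\chi^2$ variables with $3,\dots,d+2$ degrees of freedom. Hence $\mathbb E[1/\det\Gamma]=(4d)^d/d!\le(4e)^d$, and Markov's inequality applies. ∎

**Targets and noise.** Put $\epsilon_0=\frac12(24\sqrt K)^{-K}$, and take the largest $d$ with $r\le\epsilon_0R(\lambda_d')^\nu$. Then $d\asymp N$ is large and $\lambda:=\lambda_d\asymp\alpha$. Let $f_\star$ be uniform on $t\mathbb B\subset W_d$, where $t=R(\lambda'_d)^{\nu-1/2}$. Every such target satisfies (SRC).

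Let $\widetilde f$ be the $L^2(\pi)$-orthogonal projection of $\widehat f$ onto $W_d$. Outside $\mathrm{Fail}$,

$$
\|\widetilde f-f_\star\|\le r/\sqrt{\lambda_d'}\le\epsilon_0t. \tag{A.4}
$$

Set $M=n\lambda t\asymp nr\sqrt\alpha$ and $\varepsilon=MU$, with $U$ as in Section A.1 and $\vartheta=QM^{-q}$. Then (MOM) holds, and $nd\lambda\vartheta\asymp N\rho$ is small.

Let $F$ be the event that every block has between $nd\lambda/2$ and $2nd\lambda$ inputs in $W_d$, exactly one of which has $U\ne0$. Since $nd\lambda$ is large, each count lies in this range with probability at least $1/2$. Given a count $\ell$ in the range, there is exactly one outlier with probability $\ell\vartheta(1-\vartheta)^{\ell-1}\gtrsim N\rho$. Hence $\mathbb P[F]\gtrsim(N\rho)^K$.

Condition on the mixture components of all inputs and on all values of $U$, for an outcome in $F$. These variables are independent of $f_\star$. It suffices to show that (A.4) has conditional probability at most $1/2$.

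**Hiding the outliers.** In each block, fix a group of $d+2$ inputs in $W_d$ that contains the outlier. This is possible because $n\lambda$ is large. Replace the inputs in these groups by their untruncated Gaussian versions, keeping $Y=\langle f_\star,X\rangle+\varepsilon$. By Gaussian concentration, this changes the data with probability at most $K(d+2)e^{-d/2}$.

Let $\Gamma_b$ be the matrix of Lemma A.1 for group $b$, and let $G^{(b)}$ be the input of its outlier. Let $\mathcal F$ be generated by the $\Gamma_b$ and the inputs outside the groups. The operators $\widehat{\mathcal C}_b$ and the components of $\widehat\Upsilon_b$ orthogonal to $W_d$ are $\mathcal F$-measurable. The component of $n\widehat\Upsilon_b$ in $W_d$ is

$$
v_b=n\widehat{\mathcal C}_bf_\star\pm MG^{(b)}.
$$

Given $\mathcal F$, the estimate $\widetilde f$ is thus a function of $v=(v_1,\dots,v_K)$. By Lemma A.1, outside an $\mathcal F$-measurable event of probability at most $K(e/4)^d$, the density of $v$ given $\mathcal F$ and $f_\star$ is at most

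$$
\big((4/M)^d/\operatorname{vol}\mathbb B\big)^K. \tag{A.5}
$$

**Comparing volumes.** For $\|f\|\le t$, an input $X$ in $W_d$, truncated or not, satisfies

$$
\big\|\mathbb E[X\langle X,f\rangle]\big\|\le\frac t{4d},\qquad \mathbb E\big[\|X\|^2\langle X,f\rangle^2\big]\le\frac{(d+2)t^2}{16d^2}\le\frac{t^2}{8d}.
$$

A block has at most $2nd\lambda$ such inputs, and they are independent. Therefore $\mathbb E\|n\widehat{\mathcal C}_bf_\star\|^2\le M^2/4+n\lambda t^2/4\le M^2/2$, and $\mathbb E\|v_b\|^2\le4M^2$. It follows that $\max_b\|v_b\|\le6\sqrt KM$ with probability at least $8/9$.

For each fixed $v$, the targets satisfying (A.4) have prior mass at most $\epsilon_0^d$. Multiplying by (A.5) and integrating over $\{\max_b\|v_b\|\le6\sqrt KM\}$ gives at most $(24\sqrt K)^{Kd}\epsilon_0^d=2^{-d}$. Altogether, (A.4) has conditional probability at most

$$
2^{-d}+\tfrac19+K(e/4)^d+K(d+2)e^{-d/2},
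$$

which is below $1/2$ for large $d$. ∎

### A.3 Proof of Proposition 5.1

Put $B=Kq+1$. Since $\Psi_K\ge n^{-Kq}$ by (A.1), we may assume that $n$ is large and discard $O(\log n)$ events of probability $O(n^{-B})$. Only the $O(\log n)$ bands with $\beta_j\le\kappa^2+1$ can occur, and we consider only those.

#### A.3.1 Conditioning on the inputs

Write $S_\pi=\mathcal C_\pi+\alpha$ and $S_b=\widehat{\mathcal C}_b+\alpha$. By Lemma B.4, we may condition on inputs such that, for every $b$,

$$
\|S_\pi^{-1/2}(S_b-S_\pi)S_\pi^{-1/2}\|\le\frac\eta4,\qquad
\|(S_b-S_\pi)S_\pi^{-1/2}\|\lesssim r,\qquad
\operatorname{tr}(S_\pi^{-1}\widehat{\mathcal C}_b)\lesssim N. \tag{A.6}
$$

From now on, probabilities refer to the noise only. The operators $S_b$ and $S$ lie between $\frac34S_\pi$ and $\frac54S_\pi$, so any two of these operators are within a factor $2$ of each other.

We have $y_b=\theta+e_b+Z_b$, where

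$$
\theta=S^{1/2}f_\star-\alpha S^{-1/2}f_\star,\qquad
e_b=(\mathrm{Id}-S^{1/2}S_b^{-1}S^{1/2})\,\alpha S^{-1/2}f_\star,
$$

$$
Z_b=\sum_{i=1}^n\zeta_{bi},\qquad \zeta_{bi}=\frac{\varepsilon_{bi}\psi_{bi}}n,\qquad \psi_{bi}=S^{1/2}S_b^{-1}\phi(X_{bi}).
$$

The $\zeta_{bi}$ are independent and centered. The vectors $\theta$, $e_b$, $\psi_{bi}$ and all the projectors are now deterministic.

**Bounding the bias.** Since $\mathcal C_\pi\preceq2S$ and $x\mapsto x^{2\nu-1}$ is operator monotone, (SRC) gives $\|S^{1/2-\nu}f_\star\|\le\sqrt2R$. As $\nu\le1$, it follows that $\|\alpha S^{-1/2}f_\star\|\lesssim\alpha^\nu=r$. It also follows that $\|S^{-\nu}\theta\|\lesssim1$. The first bound in (A.6) yields $\|\mathrm{Id}-S^{1/2}S_b^{-1}S^{1/2}\|\le2\eta$. Hence

$$
\|\widehat f_b-f_\star\|_{L^2(\pi)}\lesssim\|y_b-\theta\|+r,\qquad \|e_b\|\lesssim\eta r,\qquad \sum_j\beta_j^{-2\nu}\|\Pi_j\theta\|^2\lesssim1. \tag{A.7}
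$$

**Bounding the features.** We claim that

$$
\frac1n\sum_i\psi_{bi}\otimes\psi_{bi}\preceq2\,\mathrm{Id},\qquad
\frac1n\sum_i\|P_j^+\psi_{bi}\|^2\lesssim\beta_j^{-p},\qquad
\|P_j^+\psi_{bi}\|\lesssim\beta_j^{-1/2}. \tag{A.8}
$$

The first operator equals $S^{1/2}S_b^{-1}\widehat{\mathcal C}_bS_b^{-1}S^{1/2}\preceq S^{1/2}S_b^{-1}S^{1/2}\preceq2\,\mathrm{Id}$. Its trace is at most $4\operatorname{tr}(S_\pi^{-1}\widehat{\mathcal C}_b)$, which gives the second bound for $j=0$.

For $j\ge1$, the $i$-th eigenvalue of $S$ can reach $\beta_j$ only if $\mu_i\ge\frac45\beta_j-\alpha\ge\frac3{10}\beta_j$. By (EVD), $P_j^+$ has rank $O(\beta_j^{-p})$, and the second bound follows from the first.

For the third bound, write $\psi_{bi}=S^{-1/2}(SS_b^{-1})\phi(X_{bi})$. We have $\|P_j^+S^{-1/2}\|\le\beta_j^{-1/2}$, and (A.6) together with $\nu\ge1/2$ gives

$$
\|SS_b^{-1}\|\le1+\|(S-S_b)S_\pi^{-1/2}\|\,\|S_\pi^{1/2}S_b^{-1}\|\lesssim1+r\alpha^{-1/2}\lesssim1.
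$$

#### A.3.2 Bounding the noise

**Lemma A.2.** For every sufficiently large constant $L$, the following hold for all $j$, all $a\ne b$, all unit vectors $u$ in the range of $P_j^+$, and all $v\in\mathcal H$:

$$
\mathbb P[\|P_j^+Z_b\|>Lr]\lesssim\beta_j^{-p}\rho(\beta_j), \tag{A.9}
$$

$$
\mathbb P[\langle u,Z_b\rangle>Lr]\lesssim\rho(\beta_j), \tag{A.10}
$$

$$
\mathbb P\big[\|P_j^+Z_b\|>Lr,\ |\langle v,Z_a-Z_b\rangle|>2r^2\big]\lesssim\rho(\beta_j)\frac{\|v\|^2}{r^2}+n^{-B}. \tag{A.11}
$$

*Proof.* By (MOM) and (A.8),

$$
\sum_i\mathbb E\|P_j^+\zeta_{bi}/r\|^q\lesssim\beta_j^{-p}\rho(\beta_j),\qquad
\sum_i\mathbb E|\langle u,\zeta_{bi}\rangle/r|^q\lesssim\rho(\beta_j).
$$

Both normalized sums have total variance $O(N/(nr^2))$ and variance $O(1/(nr^2))$ in every direction. By (A.1), Lemma B.3 applies. Outside an event of probability $O(n^{-B})$, either sum can exceed $L$ in norm only if one of its summands exceeds $1$. Markov's inequality gives (A.9) and (A.10), whose right-hand sides are $\gtrsim n^{1-q}$ and so absorb $n^{-B}$.

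For (A.11), we may likewise assume that $\|P_j^+\zeta_{bi}\|>r$ for some $i$. Then either $|\langle v,\zeta_{bi}\rangle|>r^2$ or $|\langle v,Z_a-Z_b+\zeta_{bi}\rangle|>r^2$. By (A.8), the first alternative has total probability at most

$$
\sum_i\frac{\mathbb E\big[\|P_j^+\zeta_{bi}\|^{q-2}\langle v,\zeta_{bi}\rangle^2\big]}{r^{q+2}}\lesssim\rho(\beta_j)\frac{\|v\|^2}{r^2}.
$$

The variable in the second alternative is independent of $\zeta_{bi}$ and has variance $O(\|v\|^2/n)$. By Chebyshev's inequality, this alternative has total probability $\lesssim\beta_j^{-p}\rho(\beta_j)\|v\|^2/(nr^4)$. Finally, $\beta_j^{-p}\le N\le nr^2$. ∎

#### A.3.3 Analysis of the tournament

Take $L$ so large that also $\|e_b\|\le Lr$ for all $b$. Call a block $a$ *good* if $\|Z_a\|\le Lr$. By independence and (A.9) with $j=0$, there is no good block with probability $\lesssim(N\rho)^K$.

Say that $b$ *upsets* $a$ if $a$ is good, $\|y_b-y_a\|>12Lr$, and $b$ challenges $a$. Suppose that $a$ is good and is not upset. Then $\Delta_{\widehat a}\le\Delta_a\le12Lr$. If $\widehat a\ne a$, one of the two challenges the other, so $\|y_{\widehat a}-y_a\|\le12Lr$. By (A.7), the output has error $O(r)$.

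It remains to bound the probability of an upset for a fixed pair $a\ne b$. Suppose that one occurs, with band $j$. By (5.1), $\|P_j^\pm(y_b-y_a)\|>8Lr$, and consequently

$$
\|P_j^+Z_b\|>Lr. \tag{A.12}
$$

**Votes of blocks.** Let $u$ be the unit vector in the direction of $P_j^+(y_b-y_a)$. If block $c$ votes for $b$, then

$$
\langle u,y_c-y_a\rangle\ge\tfrac12\|P_j^+(y_b-y_a)\|>4Lr,
$$

so $\langle u,Z_c\rangle>Lr$. Both $j$ and $u$ are determined by blocks $a$ and $b$. Given these two blocks, the events $\{\langle u,Z_c\rangle>Lr\}$ are independent, and each has probability $\lesssim\rho(\beta_j)$ by (A.10).

Together with (A.9) and (A.12), this shows that an upset with at least $m$ votes from blocks has probability

$$
\lesssim\sum_j\beta_j^{-p}\rho(\beta_j)^{m+1}\lesssim N\rho^{m+1}. \tag{A.13}
$$

This completes the proof for odd $K$. For $K=2m$, the bound (A.13) is $O(\rho^m)$. We are left with upsets in which the zero function and at least $m-1$ blocks vote for $b$.

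**The vote of the zero function.** Write $\xi_b=y_b-\theta$ and $\theta_j=P_j^-\theta$. In an upset, $\|\xi_a\|\le2Lr$ and $\|P_j^-\xi_b\|\ge6Lr$. Expanding $\|P_j^-y_b\|^2\le\|P_j^-y_a\|^2$ gives

$$
2\langle\theta_j,\xi_a-\xi_b\rangle\ge\|P_j^-\xi_b\|^2-\|P_j^-\xi_a\|^2\ge32L^2r^2.
$$

Suppose that $\beta_j\le\beta_\star$. Then (A.7) gives $|\langle\theta_j,e_a-e_b\rangle|\lesssim\beta_\star^\nu\eta r=r^2$, with a constant independent of $L$. For large $L$, we conclude that $\langle\theta_j,Z_a-Z_b\rangle>2r^2$.

For these bands we apply (A.11) with $v=\theta_j$, and for the others we apply (A.9). Including the $m-1$ votes from blocks, the remaining probability is, up to constants and discarded terms, at most

$$
\sum_{\beta_j>\beta_\star}\beta_j^{-p}\rho(\beta_j)^m+\sum_{\beta_j\le\beta_\star}\frac{\|\theta_j\|^2}{r^2}\rho(\beta_j)^m.
$$

**Collecting the terms.** The first sum is geometric and is $O(\beta_\star^{-p}\rho(\beta_\star)^m)$. In the second, insert $\|\theta_j\|^2=\sum_{i\le j}\|\Pi_i\theta\|^2$ and sum over $j$ first. Since $q>2$, the sequence $\rho(\beta_j)^m$ decreases geometrically. By (A.7), the second sum is

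$$
\lesssim\sum_{\beta_i\le\beta_\star}\frac{\|\Pi_i\theta\|^2}{r^2}\rho(\beta_i)^m
\lesssim\max_{\alpha\le\beta\le\beta_\star}\frac{\beta^{2\nu}}{r^2}\rho(\beta)^m
=\max\{\rho^m,\ \beta_\star^{-p}\rho(\beta_\star)^m\}.
$$

The last step holds because a power of $\beta$ is maximal at an endpoint. By (A.2), the right-hand side equals $N^{\chi_K}\rho^m$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

Propositions 4.1 and 4.2 give the lower bound. For the upper bound, apply Proposition 5.1 with $r/C$ in place of $r$. Since $\Psi_K$ is a sum of two negative powers of $r$, this changes it by at most a constant factor.

At $r=r_n$ we have $N=n^{p/s}$ and $N\rho=n^{-\gamma}$, so $\Psi_K(n,r_n)\asymp n^{-\gamma_K}$. For each large fixed $A$, the theorem shows that $n^{\gamma_K}\delta_K(n,Ar_n)$ eventually lies between two positive constants. The upper constant tends to zero as $A\to\infty$. This proves both directions of the corollary. ∎

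## B Concentration bounds

We use two published inequalities. The first is the Klein–Rio inequality, in the form given in [16, (3.2)].

**Proposition B.1.** Let $\xi_1,\dots,\xi_n$ be independent and centered in a separable Hilbert space, with $\|\xi_i\|\le M$. Put $E=\mathbb E\|\sum_i\xi_i\|$ and $v=\sup_{\|u\|=1}\sum_i\mathbb E\langle u,\xi_i\rangle^2$. For $x>0$,

$$
\mathbb P\Big[\Big\|\sum_i\xi_i\Big\|\ge E+x\Big]\le\exp\left(-\frac{x^2}{2v+(4E+3x)M}\right).
$$

The second is [17, Theorem 7.7.1], applied to both signs. It passes from matrices to operators by finite-dimensional compression.

**Proposition B.2.** Let $A_1,\dots,A_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|A_i\|\le M$ and $\mathbb EA_i^2\preceq V$, where $V\ne0$ is trace class. For $x\ge\sqrt{\|V\|/n}+M/(3n)$,

$$
\mathbb P\Big[\Big\|\frac1n\sum_iA_i\Big\|>x\Big]\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\left(-\frac{nx^2}{2\|V\|+2Mx/3}\right).
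$$

The next lemma is a form of the classical principle of one big jump.

**Lemma B.3.** Let $A\ge1$ and $\tau,B>0$. Let $\xi_1,\dots,\xi_n$ be independent and centered in a separable Hilbert space, with

$$
\sum_i\mathbb E\|\xi_i\|^2\le A,\qquad \sup_{\|u\|=1}\sum_i\mathbb E\langle u,\xi_i\rangle^2\le An^{-\tau},\qquad \sum_i\mathbb E\|\xi_i\|^q\le An^{-\tau}.
$$

Then, for some $L$ depending only on $q,A,\tau,B$,

$$
\mathbb P\Big[\Big\|\sum_i\xi_i\Big\|>L,\ \max_i\|\xi_i\|\le1\Big]\le Ln^{-B}.
$$

*Proof.* Put $t=n^{-\tau/(2q)}$ and $\ell=\lceil2B/\tau\rceil$. Markov's inequality gives $\sum_i\mathbb P[\|\xi_i\|>t]\le An^{-\tau/2}$. By independence, at least $\ell$ summands exceed $t$ with probability at most $A^\ell n^{-B}$.

Let $\xi_i'=\xi_i\mathbf 1_{\{\|\xi_i\|\le t\}}$. Since the $\xi_i$ are centered, $\|\sum_i\mathbb E\xi_i'\|\le t^{1-q}An^{-\tau}\le A$. Proposition B.1 with $M=2t$ shows that $\|\sum_i(\xi'_i-\mathbb E\xi'_i)\|\le\sqrt A+1$, except with probability $\exp(-c/t)=O(n^{-B})$.

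Outside the two exceptional events, $\max_i\|\xi_i\|\le1$ implies $\|\sum_i\xi_i\|\le\ell+A+\sqrt A+1$. ∎

**Lemma B.4.** For $r\in[r_n,1]$ and every fixed $B$, the bounds (A.6) hold with probability $1-O(n^{-B})$.

*Proof.* Fix a block and let $z_i=S_\pi^{-1/2}\phi(X_{bi})$. Then $\|z_i\|^2\le\kappa^2/\alpha$, $\ \mathbb E[z_i\otimes z_i]=S_\pi^{-1}\mathcal C_\pi\preceq\mathrm{Id}$, and $\mathbb E\|z_i\|^2=\mathcal N(\alpha)\lesssim N$.

For the first bound, apply Proposition B.2 to the centered operators $z_i\otimes z_i-S_\pi^{-1}\mathcal C_\pi$. Take $M=\kappa^2/\alpha$ and $V=M(S_\pi^{-1}\mathcal C_\pi+u\otimes u)$ for any unit vector $u$, so that $M\le\|V\|\le2M$. By (A.1), $x=\eta/4$ is admissible for large $n$. The failure probability is $\lesssim N\exp(-cn\alpha\eta^2)$.

For the second bound, apply Proposition B.1 with $x=1$ to the centered versions of $\phi(X_{bi})\otimes z_i/(nr)$, in the Hilbert–Schmidt norm. Here $M\lesssim(nr\sqrt\alpha)^{-1}$ and $E^2\lesssim N/(nr^2)\le1$. Every operator $T$ of unit Hilbert–Schmidt norm satisfies

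$$
\mathbb E\langle\phi(X_{bi}),Tz_i\rangle^2\le\kappa^2\,\mathbb E\|Tz_i\|^2\le\kappa^2,
$$

so $v\lesssim(nr^2)^{-1}$.

For the third bound, the scalar Bernstein inequality gives $n^{-1}\sum_i\|z_i\|^2\le\mathcal N(\alpha)+N$, except with probability $\exp(-cn\alpha N)$.

By (A.1), each of the three failure probabilities is $O(n\exp(-cn^\tau))$. A union bound over the $K$ blocks completes the proof. ∎
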